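# When Do Action Dependencies Do No Harm? Hierarchical Bayesian Network Policies for Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Letting cooperative agents observe one another's actions looks harmless, since an agent can ignore what it sees. We determine when policy gradient bears this out. For tabular softmax Bayesian network policies, every convergent run in every cooperative Markov game with state coverage ends in a correlated equilibrium if and only if the directed acyclic graph (DAG) is a *hierarchy*: the transitive closure of a forest in which each agent reports to at most one supervisor. For every other DAG there is a game that independent agents solve from every initialization, while the correlated agents, started from the uniform policy, converge to an outcome that is not even an equilibrium. The loss can be large. With submodular team rewards and $N$ agents, hierarchies keep the guarantee of half the optimum that independent agents have, whereas a line of agents guarantees only a $\Theta(1/N)$ fraction. We also give a differentiable parameterization of hierarchies and a regularized method with a finite-time guarantee.

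## 1. Introduction

Most methods for cooperative multi-agent reinforcement learning (MARL) let agents sample their actions independently. Chen & Zhang (2023) replaced these product policies with Bayesian network (BN) joint policies, in which each agent sees the actions of its parents in a DAG. They proved that when tabular softmax policy gradient converges, its limit is a Nash policy, whatever the DAG. Their algorithm then searches over all DAGs and penalizes only density.

The meaning of "Nash policy", however, depends on the DAG. When an agent in a BN changes its action, its descendants react. A BN Nash policy may therefore play a joint action that one agent could improve if its teammates held still. Independent learners never converge to such an action. This raises a question: *which DAGs preserve the guarantee that agents already had with no edges at all?*

Our first contribution is a complete answer. Call a DAG a hierarchy if every agent forms a clique with its descendants. On hierarchies, limits of policy gradient are correlated equilibria, and no clique can improve them by a joint deviation. Every other DAG exhibits a Braess paradox: in some game, deleting all its edges turns failure into global convergence. The smallest examples have three agents, and one is the Line-correlated baseline of Chen & Zhang.

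Our second contribution measures the loss. We bound the price of anarchy of every DAG under submodular rewards, tightly up to a constant when each agent has at most one parent. For the three baselines of Chen & Zhang, it is at least $1/2$ for Uncorrelated, $\Theta(1/N)$ for Line-correlated, and $1$ for Fully-correlated.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 introduces hierarchies, Section 5 states the main results, Section 6 gives algorithmic consequences, and Section 7 concludes. Proofs are in Appendix A.

## 2. Related Work

**Convergence for BN policies.** Chen et al. (2026a) prove that regularized policy gradient is near-optimal for fully correlated subteams in decomposable environments. Chen et al. (2026b) give rates for natural policy gradient toward BN Nash policies on any DAG, and toward optimal policies on complete DAGs. Ding et al. (2025) show that policy iteration is globally optimal when the DAG is matched to a coordination graph. These results either use the DAG-dependent Nash notion or need the DAG to fit the game. We allow any DAG and any game, and use one solution concept throughout.

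**Softmax dynamics.** Agarwal et al. (2021) prove global convergence for one agent. Zhang et al. (2022) and Chen et al. (2022) treat product policies. Our Lemma A.1 adapts known ideas: conservation of the sum of logits (Agarwal et al., 2021), improvement at any stepsize (Liu et al., 2024), and persistent exploration (Mei et al., 2024). Robertson et al. (2025) combine persistent exploration with backward induction for a single agent, as we do for a chain of agents.

**Information in teams and games.** Nested information is a classical source of tractability in teams (Ho & Chu, 1972; Lauritzen & Nilsson, 2001). Among selfish players, sequential play changes the price of anarchy (Paes Leme et al., 2012), and extra information can hurt (Acemoglu et al., 2018). The factor $1/2$ for submodular games is due to Vetta (2002), and our lower bounds use the smoothness form of his argument (Roughgarden, 2015). Grimsman et al. (2020) study losses from *missing* observations, which change an agent's utility. Here every agent ascends the true team reward, and the loss comes from edges that are present.

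## 3. Preliminaries

**Cooperative Markov game.** A cooperative Markov game (MG) has agents $\mathcal N=\{1,\dots,N\}$, a finite state space $\mathcal S$, finite nonempty action sets $\mathcal A^i$, a transition kernel, a team reward $r$, a discount $\gamma\in[0,1)$, and an initial distribution $\mu$. A joint policy $\pi$ has value functions $V_\pi,Q_\pi$ and visitation measure $d^\pi_\mu(s)=\sum_{\tau\ge0}\gamma^\tau\Pr^\pi(s_\tau=s)$. A *one-state game* has $|\mathcal S|=1$ and $\gamma=0$.

**BN joint policy.** In a DAG $\mathcal G$ on $\mathcal N$, the parents of $i$ are $\mathcal P^i=\{j:j\to i\}$. A BN policy is $\pi(a|s)=\prod_i\pi^i(a^i|s,a^{\mathcal P^i})$. We call $c=(s,a^{\mathcal P^i})$ a *context* of agent $i$. The empty DAG is Uncorrelated, the DAG $1\to2\to\dots\to N$ is Line-correlated, and a complete DAG is Fully-correlated.

**Definition 3.1 (Correlated equilibrium, after Aumann, 1974).** A joint policy $\pi$ is an $\epsilon$-correlated equilibrium if, for every state $s$, agent $i$, and map $\phi:\mathcal A^i\to\mathcal A^i$,
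$$\mathbb E_{a\sim\pi(\cdot|s)}\,Q_\pi(s,\phi(a^i),a^{-i})\le V_\pi(s)+\epsilon .$$
It is a correlated equilibrium if this holds with $\epsilon=0$.

This definition does not mention a DAG. By the performance difference lemma, a correlated equilibrium that is a product policy, for instance a deterministic one, is a Nash policy among product policies.

## 4. Hierarchical Bayesian Network Joint Policy

Let $\mathcal D^i$ consist of agent $i$ and its descendants. A *clique* is a set of pairwise adjacent agents.

**Definition 4.1 (Hierarchy).** A DAG is a hierarchy if every $\mathcal D^i$ is a clique.

**Lemma 4.2 (Structure of hierarchies, proof in Appendix A.1).** The following are equivalent:

1. $\mathcal G$ is a hierarchy.
2. $\mathcal G$ has no induced path $i\to j\to k$ and no induced fork $j\leftarrow i\to k$.
3. $\mathcal G$ is the transitive closure of a DAG in which each agent has at most one outgoing edge, leading to its *supervisor*.

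This is a directed form of the classical description of comparability graphs of forests (Wolk, 1962). In a hierarchy, each agent sees exactly those who report to it, directly or indirectly. Examples include Uncorrelated, Fully-correlated, disjoint fully correlated subteams, and independent workers observed by one manager. Line-correlated is not a hierarchy for $N\ge3$.

## 5. Limits of the Tabular Softmax BN Policy Gradient

We take $\pi^i(b|c)\propto\exp(\theta^i_{c,b})$ and study
$$\theta_{t+1}=\theta_t+\eta\nabla_\theta V_{\pi_t}(\mu),\qquad \pi_t:=\pi_{\theta_t}. \tag{1}$$

**Lemma 5.1 (Gradient form; Chen & Zhang, 2023, Lemma 5.1).** For $c=(s,a^{\mathcal P^i})$, update (1) adds $w_t(c)\,\pi^i_t(b|c)\,A_t(c,b)$ to $\theta^i_{c,b}$. Here $w_t(c)=\eta\, d^{\pi_t}_\mu(s)\,\pi_t(a^{\mathcal P^i}|s)$ and $A_t(c,b)=q_t(c,b)-v_t(c)$, where
$$q_t(c,b)=\mathbb E_{\pi_t}[Q_{\pi_t}(s,a)\mid c,\ a^i=b],\qquad v_t(c)=\mathbb E_{\pi_t}[Q_{\pi_t}(s,a)\mid c].$$

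The usual factor $1/(1-\gamma)$ is absorbed in our unnormalized $d^\pi_\mu$.

**Assumption 5.2.** $d^\pi_\mu(s)>0$ for all $\pi$ and $s$.

**Assumption 5.3.** The joint policy $\pi_t$ converges to a limit $\pi_\infty$.

Chen & Zhang make the first assumption and a stronger form of the second, namely that all local policies converge. We do not assume that parent actions keep positive probability in the limit.

### 5.1 Hierarchies Do No Harm

**Theorem 5.4 (Convergence to correlated equilibrium, proof in Appendix A.3).** Let $\mathcal G$ be a hierarchy. Under Assumptions 5.2 and 5.3, for every $\eta>0$ and every initialization, $\pi_\infty$ is a correlated equilibrium. Moreover, for every state $s$, clique $C$, and joint action $b$ of $C$,
$$\mathbb E_{a\sim\pi_\infty(\cdot|s)}\,Q_{\pi_\infty}(s,b,a^{-C})\le V_{\pi_\infty}(s).$$
The same holds if each state $s$ has its own hierarchy $\mathcal G_s$.

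The idea is that the agents in $\mathcal D^i$ act as one decision maker with perfect recall. Their beliefs about the other agents do not depend on whether $i$ has deviated. They also receive infinite total learning weight after each deviation, even when its probability vanishes. So they learn the best reaction, which is at least as good as holding still. For a complete DAG, taking $C=\mathcal N$ gives optimality.

### 5.2 Every Other DAG Can Do Harm

**Theorem 5.5 (Braess paradox for action dependencies, proof in Appendix A.4).** If $\mathcal G$ is not a hierarchy, there is a one-state game in which, for every $0<\eta\le1/15$:

1. with the empty DAG, (1) converges to the optimal joint action from every initialization;
2. with $\mathcal G$, from every initialization in a neighborhood of the uniform one $\theta_0=0$, (1) converges to a suboptimal joint action that a single agent could turn into the optimal one.

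**Corollary 5.6.** A DAG is a hierarchy if and only if every convergent run of (1), in every cooperative MG satisfying Assumption 5.2, ends in a correlated equilibrium.

The two forbidden subgraphs fail for different reasons. In a fork, the two children can miscoordinate after their parent deviates. In a path $1\to2\to3$, agent 3 cannot distinguish a useful deviation by agent 2 from agent 2's reaction to a mistake by agent 1. Both events have vanishing probability, but we show that the first never outweighs the second. Agent 3 thus guards forever against an action that agent 1 has abandoned, and this deters agent 2.

### 5.3 Price of Anarchy

A *submodular game* is a one-state game with $r(a)=f(\{(i,a^i):i\in\mathcal N\})$ and $\max r>0$, where $f$ is monotone and submodular on agent–action pairs and $f(\emptyset)=0$. Weighted coverage is the standard example.

**Definition 5.7.** $\mathrm{POA}(\mathcal G)$ is the infimum of $V_{\pi_\infty}/\max_a r(a)$ over submodular games and convergent runs of (1) with DAG $\mathcal G$.

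Let $k(\mathcal G)$ be one plus the largest number of ancestors of an agent. Let $\ell(\mathcal G)$ be the largest number of agents on an induced directed path.

**Theorem 5.8 (Price of anarchy of a DAG, proof in Appendix A.5).** Hierarchies have $\mathrm{POA}(\mathcal G)\ge1/2$. Every DAG satisfies
$$\frac1{k(\mathcal G)+1}\le\mathrm{POA}(\mathcal G)\le\frac9{\ell(\mathcal G)}.$$
The upper bound is witnessed by a coverage game and a nonempty open set of initializations, for every $0<\eta\le1$.

If each agent has at most one parent, then $k=\ell$. In particular:

**Corollary 5.9.** Line-correlated has $\frac1{N+1}\le\mathrm{POA}\le\frac9N$.

Poor guarantees are typical. Include each forward edge independently with a fixed probability in $(0,1)$. Disjoint blocks of any fixed size are then induced paths independently and with constant probability. Hence $\mathrm{POA}(\mathcal G)\to0$ in probability as $N\to\infty$.

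## 6. Practical Algorithm

### 6.1 Differentiable Hierarchy

Following Charpentier et al. (2022), Chen & Zhang generate their DAG as $\Pi^\top U\Pi$, with $\Pi$ a permutation matrix and $U$ strictly upper triangular. By Lemma 4.2, exactly $N!$ of the $2^{N(N-1)/2}$ choices of $U$ are hierarchies.

To generate only these, let each position select one later position, or none, with a straight-through Gumbel-Softmax. Collect the selections in a matrix $S$ and set
$$U=S+S^2+\dots+S^{N-1}.$$
Paths in $S$ are unique, so $U$ is the 0/1 matrix of its transitive closure.

Density annealing can also stay within hierarchies. Take an agent that has a supervisor but no parents, and delete the edge to its supervisor. It now reports to its supervisor's supervisor, if there is one. Repeating this reaches the empty DAG one edge at a time. Theorem 5.4 applies once the graph is frozen.

### 6.2 Training

A log barrier (Agarwal et al., 2021; Chen et al., 2026b) removes Assumption 5.3. We let its weight decrease along the hierarchy, so that supervisors still respond to the rare deviations of their subordinates.

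Let $H=1/(1-\gamma)$, $K=\max_i|\mathcal A^i|$, and $d_{\min}=\min_{\pi,s}d^\pi_\mu(s)$. Let $M$ be the number of contexts per state, summed over agents. Let $h_i$ be the number of agents on a longest directed path ending at $i$, and $h=\max_ih_i$. For $\epsilon\in(0,1]$, define
$$L(\theta)=V_{\pi_\theta}(\mu)+\sum_i\zeta^{h_i}\sum_{c,b}\log\pi^i(b|c),\qquad\zeta=\frac{\epsilon\,d_{\min}}{4KMH^2}.$$

**Theorem 6.1 (Finite-time guarantee, proof in Appendix A.6).** Let $\mathcal G$ be a hierarchy, let $r\in[0,1]$, and let Assumption 5.2 hold. Put $\beta=NH^2+1$. Gradient ascent on $L$ from $\theta_0=0$ with stepsize $1/\beta$ reaches a point with $\|\nabla L\|_2\le\zeta^h/2$ within $8\beta(H+|\mathcal S|\log K)\zeta^{-2h}$ steps. Every such point is an $\epsilon$-correlated equilibrium.

## 7. Conclusion

Action dependencies preserve the equilibrium guarantee of independent learning exactly when they form a hierarchy, and a line of dependencies can lose a factor of order $N$. These results concern exact gradients, full observability, and frozen graphs, and we report no experiments. It remains open whether the factor-$N$ loss can occur from the uniform initialization, and what the order of $\mathrm{POA}(\mathcal G)$ is for general DAGs.

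## Appendix A. Proofs

### A.1 Proof of Lemma 4.2

(1⇒2) Either forbidden subgraph contains two nonadjacent members of $\mathcal D^i$.

(2⇒3) With no induced path, $\mathcal G$ is transitive. With no induced fork, the children of $i$ form a clique. Make the first of them the supervisor of $i$. The other children of $i$ are then exactly the children of its supervisor, and the claim follows by induction in reverse topological order.

(3⇒1) $\mathcal D^i$ consists of $i$ and its successive supervisors, which form a clique in the closure. ∎

### A.2 Dynamics at a Single Context

In this subsection, $\pi_t$ is the softmax of logits $\theta_t$ on one finite action set, and
$$\theta_{t+1}(b)=\theta_t(b)+m_t(b),\qquad m_t(b)=w_t\pi_t(b)A_t(b).$$
Here $A_t=q_t-v_t$ and $v_t=\sum_b\pi_t(b)q_t(b)$. The sequences $w_t\ge0$ and $q_t$ are bounded but otherwise arbitrary. Write $Z_t=\sum_be^{\theta_t(b)}$.

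**Lemma A.1.** If $\sum_tw_t=\infty$, then:

1. $\sum_tw_t\pi_t(b)=\infty$ for every $b$;
2. $\liminf_tA_t(b)\le0$ for every $b$;
3. if $q_t\to q$, then $v_t\to\max_bq(b)$.

*Proof.* Let $C$ bound all $|A_t(b)|$ and $|m_t(b)|$. We first show that
$$\sum_tw_t/Z_t=\infty. \tag{2}$$
Suppose the sum is $W<\infty$. A step from $\theta_t(b)>0$ ends above $-C$. A step from $\theta_t(b)\le0$ lowers the logit by at most $Cw_t/Z_t$. So $\theta_t(b)\ge\min\{\theta_0(b),-C\}-CW$ for all $t$ and $b$. Since $\sum_bm_t(b)=0$, the logits have constant sum and are also bounded above. Then $Z_t$ is bounded, which forces $W=\infty$. This proves (2).

(1) If the sum were finite, $\theta_t(b)$ would converge. Then $w_t/Z_t=w_t\pi_t(b)e^{-\theta_t(b)}$ would be summable, contrary to (2).

(2) If $A_t(b)\ge\delta>0$ for all large $t$, then for these $t$,
$$e^{-\theta_t(b)}-e^{-\theta_{t+1}(b)}\ge e^{-\theta_t(b)}m_t(b)e^{-C}\ge\delta e^{-C}w_t/Z_t.$$
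The left side has a finite sum, contrary to (2).

(3) Put $\bar v_t=\sum_b\pi_t(b)q(b)$, $\bar A_t=q-\bar v_t$, and $\epsilon_t=2\|q_t-q\|_\infty$, so that $\|A_t-\bar A_t\|_\infty\le\epsilon_t$. We have
$$\bar v_{t+1}-\bar v_t=\frac{\sum_b\pi_t(b)\bar A_t(b)\,(e^{m_t(b)}-1)}{\sum_b\pi_t(b)e^{m_t(b)}}.$$
A term of the numerator is negative only if $A_t(b)$ and $\bar A_t(b)$ have opposite signs, which requires $|\bar A_t(b)|\le\epsilon_t$. So $\bar v_t$ never falls by more than $e^{2C}\epsilon_t$. It does not fall at all when it is farther than $\epsilon_t$ from every $q(b)$.

Suppose $\liminf\bar v_t<\limsup\bar v_t$. Choose a closed interval of positive length strictly between them that contains no $q(b)$. For large $t$, the sequence can neither decrease from inside this interval nor jump over it from above, a contradiction. Hence $\bar v_t$ and $v_t$ converge to a common limit. It is at most $\max q$, and by part 2 it is at least $\max q$. ∎

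Say that $b_0$ *leads by* $\Delta$ if $q(b_0)-q(b)=\Delta$ for all $b\ne b_0$. The lead may be negative.

**Lemma A.2.** Suppose $b_0$ leads by $\Delta_t$ at each time $t$. Then $\pi_t(b_0)$ does not decrease when $\Delta_t\ge0$ and does not increase when $\Delta_t\le0$. If $\sum_t w_t=\infty$ and $\liminf\Delta_t>0$, then $\pi_t(b_0)\to1$.

*Proof.* We have $A_t(b_0)=(1-\pi_t(b_0))\Delta_t$ and $A_t(b)=-\pi_t(b_0)\Delta_t$ for $b\neq b_0$. This gives the first claim. In the second, $\pi_t(b_0)$ is eventually monotone, and a limit below 1 would contradict Lemma A.1(2). ∎

**Lemma A.3.** Consider one step. Let $u=1-\pi(b_0)$ and $O=(1-u)/u$. Suppose that $u\le1/16$, that $wg\le1$ for some $g>0$, and that $q(b_0)-q(b)\in[g,8g]$ for all $b\ne b_0$. Then $O$ increases by an amount in $[wg/2,\,32wg]$. Moreover, the property "$\pi(b)\le32\pi(b')$ for all $b,b'\ne b_0$" is preserved.

*Proof.* We have $A(b_0)\in[ug,8ug]$, and hence $A(b)\in[-8g,-g/2]$ for $b\ne b_0$. So $\theta(b_0)$ rises by an amount in $[wu(1-u)g,\,8wug]$, and every other logit falls by at most $8wug$. Therefore $\log O$ rises by an amount in $[wu(1-u)g,\,16wug]\subseteq[0,1]$. The first claim follows from $z\le e^z-1\le2z$ on $[0,1]$.

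The same inequality shows that $e^{-\theta(b)}$ rises by an amount in $[wg/(2Z),\,16wg/Z]$ for each $b\ne b_0$. Any two of these increments are within a factor 32, which gives the second claim. ∎

### A.3 Proof of Theorem 5.4

Fix a state $s$ and an agent $i$. Only the DAG used at $s$ enters the proof, and we omit $s$ from the notation. By continuity, $Q_{\pi_t}\to Q:=Q_{\pi_\infty}$ and $d_t:=d^{\pi_t}_\mu(s)$ has a positive limit.

List $\mathcal D^i$ in topological order as $i=i_1,\dots,i_n$. Let $R=\mathcal N\setminus\mathcal D^i$, $R_l=\mathcal P^{i_l}\cap R$, and $R_{n+1}=R$. Since $\mathcal D^i$ is a clique, $\mathcal P^{i_l}=R_l\cup\{i_1,\dots,i_{l-1}\}$. Since $\mathcal G$ is transitive, $R_1\subseteq\dots\subseteq R_{n+1}$.

Write $x$ for the joint action of $R$, $x_l$ for its restriction to $R_l$, and $b_l$ for the action of $i_l$. No edge goes from $\mathcal D^i$ to $R$, so
$$\pi_t(x,b)=\rho_t(x)\prod_{l=1}^n\pi^{i_l}_t(b_l|x_l,b_{<l}), \tag{3}$$
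where $\rho_t$ is the marginal law of $x$. By Assumption 5.3, $\rho_t\to\rho$. Call a context $(x_l,b_{<l})$ *relevant* if $\rho(x_l)>0$, with no restriction on $b_{<l}$.

**Step 1: relevant contexts have infinite total weight.** For $l=1$, the weight $\eta d_t\rho_t(x_1)$ has a positive limit. For the induction step,
$$w_t(x_{l+1},b_{\le l})=\rho_t(x_{l+1}|x_l)\;w_t(x_l,b_{<l})\,\pi_t^{i_l}(b_l|x_l,b_{<l}).$$
At a relevant context the first factor has a positive limit. The remaining product has an infinite sum by Lemma A.1(1).

**Step 2: their values converge to the optimal ones.** The first $l$ factors of the product in (3) depend on $x$ only through $x_l$. So the law of $x$ given $(x_l,b_{\le l})$ is $\rho_t(\cdot|x_l)$, and
$$q_t\big((x_l,b_{<l}),b_l\big)=\sum_{x_{l+1}}\rho_t(x_{l+1}|x_l)\,v_t(x_{l+1},b_{\le l}), \tag{4}$$
with the convention $v_t(x_{n+1},b_{\le n})=Q_{\pi_t}(x,b)$. Define $U_{n+1}=Q$ and, on relevant contexts,
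$$U_l(x_l,b_{<l})=\max_{b_l}\sum_{x_{l+1}}\rho(x_{l+1}|x_l)\,U_{l+1}(x_{l+1},b_{\le l}).$$

We show by backward induction that $v_t\to U_l$ on relevant contexts. In (4), irrelevant extensions have vanishing weight and bounded value, while relevant ones converge by the induction hypothesis. So $q_t$ converges to the sum inside the maximum. Step 1 and Lemma A.1(3) complete the induction. In particular, $V_{\pi_\infty}(s)=\mathbb E_\rho U_1(x_1)$.

**Step 3: holding still is a feasible reaction.** Take any rules $b_l=\psi_l(x_l)$. By nesting, $\psi_{\le l}$ is a function of $x_l$, so $\mathbb E_\rho U_{l+1}(x_{l+1},\psi_{\le l})\le\mathbb E_\rho U_l(x_l,\psi_{<l})$. Chaining these inequalities gives
$$\mathbb E_\rho\,Q\big(x,\psi_1(x_1),\dots,\psi_n(x_n)\big)\le V_{\pi_\infty}(s). \tag{5}$$

The local policies converge along a subsequence, so $\pi_\infty$ also has the form (3). We can therefore sample it as $x\sim\rho$ and $b_l=\alpha_l(x_l,\xi)$, with a random seed $\xi$ independent of $x$. Replace $\alpha_1$ by $\phi\circ\alpha_1$ and keep the other functions unchanged. Applying (5) for each $\xi$ and averaging gives Definition 3.1.

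For a clique $C$, let $i$ be its first member, so that $C\subseteq\mathcal D^i$. Replace $\alpha_l$ by the prescribed constant for each $i_l\in C$ and apply (5) in the same way. ∎

### A.4 Proof of Theorem 5.5

By Lemma 4.2, some three agents, named $1,2,3$, induce a path or a fork. Give every other agent a single action. The dynamics are then those of the induced DAG. Every monotonicity and convergence claim below uses Lemma A.2.

**The path $1\to2\to3$.** Let $\mathcal A^1=\mathcal A^2=\{0,1\}$ and $\mathcal A^3=\{0,\dots,99\}$, with these rewards:

| $(a^1,a^2)$ | $a^3=0$ | $a^3\ne0$ |
|---|---|---|
| $(0,0)$ | $0$ | $-1$ |
| $(0,1)$ | $1$ | $-9$ |
| $(1,0)$ | $-29$ | $-30$ |
| $(1,1)$ | $-1450$ | $-10$ |

*Empty DAG.* Action 0 of agent 1 always leads by at least 1, so its probability tends to 1. Action 0 of agent 3 then eventually leads by at least $1/2$, so its probability tends to 1. Finally, the lead of action 1 of agent 2 tends to 1. The limit is the optimum $(0,1,0)$.

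*Path.* Put $x=\pi^1(1)$, $p=\pi^2(1|0)$, $y=\pi^2(1|1)$, and $z=\pi^3(0|1)$. Let $X=(1-x)/x$ and $Y=(1-p)/p$. The region
$$y\ge\tfrac25,\qquad p\le\tfrac35,\qquad z\le\tfrac1{80},\qquad X\le50Y$$
contains the uniform policy in its interior. We show that it is invariant.

Inside the region, the expected rewards given $(a^1,a^2)$ satisfy
$$R_{00}\in[-1,0],\quad R_{01}\in[-9,-8.5],\quad R_{10}\in[-30,-29],\quad R_{11}\in[-28,-10].$$
So action 0 of agent 1 leads by some $\Delta_1\in[1,30]$. For agent 2, action 0 leads by $\Delta_2\ge7.5$ after $a^1=0$, and action 1 leads by at least 1 after $a^1=1$. Hence $p$ does not increase and $y$ does not decrease.

After $a^2=1$, the lead of action 0 of agent 3 has the sign of $10(1-x)p-1440xy$. Since $(1-x)p=xXp\le50x(1-p)\le 50x$, this expression is at most $(500-576)x<0$. Hence $z$ does not increase.

Finally, $\log X$ rises by $2\eta x(1-x)\Delta_1\le1$, and $\log Y$ rises by $2\eta(1-x)p(1-p)\Delta_2$. The new values therefore satisfy
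$$X^+-X\le4\eta(1-x)^2\Delta_1\le120\,\eta(1-x),$$
$$Y^+-Y\ge2\eta(1-x)(1-p)^2\Delta_2\ge2.4\,\eta(1-x).$$
So $X\le50Y$ persists, and the region is invariant.

It follows that $x\to0$ and then $p\to0$. After $a^2=0$, action 0 of agent 3 leads by exactly 1, and the weight of this context tends to $\eta$. The limit is $(0,0,0)$, which agent 2 alone could turn into the optimum.

**The fork $2\leftarrow1\to3$.** Let $\mathcal A^1=\{0,1\}$ and $\mathcal A^2=\mathcal A^3=\{0,1,2\}$. Let $n$ count the agents among 2 and 3 who play 0. If $a^1=0$, the reward is $n$. If $a^1=1$, it is $-1,-7,3$ for $n=0,1,2$. When agents 2 and 3 play 0 independently with probabilities $y$ and $z$, the expected rewards for $a^1=0$ and $a^1=1$ are
$$F_0=y+z,\qquad F_1=-1-6(y+z)+16yz.$$

*Empty DAG.* Let $x=\pi^1(1)$. Action 0 of agent 2 leads by $(1-x)+x(16z-6)$, and symmetrically for agent 3.

Suppose that $\min\{y,z\}\le1/2$ at all times. Then $y+z\ge3yz$, so $F_1-F_0\le-1$ and $x\to0$. Both leads then tend to 1, so $y,z\to1$, a contradiction.

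Hence $y,z>1/2$ at some time. From then on both leads are at least 1, so $y,z\to1$. Then $F_1-F_0\to1$ and $x\to1$. The limit is the optimum $(1,0,0)$.

*Fork.* Near the uniform policy, the probabilities $y,z$ used after $a^1=1$ are below $3/8$. The leads $16z-6$ and $16y-6$ are then negative, so $y$ and $z$ stay below $3/8$. Thus $a^1=1$ is always worth at most $-1$, while $a^1=0$ is worth at least $0$, and $x\to0$. After $a^1=0$, action 0 leads by 1 for both children. The limit is $(0,0,0)$, which agent 1 alone could turn into the optimum. ∎

### A.5 Proof of Theorem 5.8

**Lower bounds.** Identify joint actions with sets of agent–action pairs, and let $a_*$ be optimal. Put $E^i=\{i\}$ and $m=1$ for the bound on hierarchies. Put $E^i=\mathcal D^i$ and $m=k(\mathcal G)$ for the general bound. In both cases each agent lies in at most $m$ of the sets $E^i$. We claim that
$$\mathbb E_{\pi_\infty}f(a^{-E^i}\cup\{a^i_*\})\le V_{\pi_\infty}\qquad\text{for every } i. \tag{6}$$

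For hierarchies this is Theorem 5.4. In general, take a context $c$ of $i$ with positive probability under $\pi_\infty$. Given $c$, the action $a^i$ is independent of $a^{-\mathcal D^i}$ under $\pi_t$. By monotonicity,
$$q_t(c,a^i_*)\ge\mathbb E_{\pi_t}\big[f(a^{-\mathcal D^i}\cup\{a^i_*\})\mid c\big].$$
The right side and $v_t(c)$ both converge, and $\sum_tw_t(c)=\infty$. By Lemma A.1(2), the limit of the right side is at most $\lim v_t(c)$. Averaging over $c$ proves (6).

For every $a$, monotonicity and submodularity give
$$\sum_i\big[f(a^{-E^i}\cup\{a_*^i\})-f(a^{-E^i})\big]\ge\sum_i\big[f(a\cup\{a_*^i\})-f(a)\big]\ge f(a_*)-f(a).$$
Let $g_j=f(a^{\le j})-f(a^{<j})\ge0$, so that $\sum_jg_j=f(a)$. Submodularity gives $f(a^{-E})\ge\sum_{j\notin E}g_j$ for every $E$, and hence
$$\sum_i\big[f(a)-f(a^{-E^i})\big]\le mf(a).$$
Subtract this display from the previous one, take expectations, and use (6). The result is $0\ge f(a_*)-(m+1)V_{\pi_\infty}$.

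**Upper bound: the game.** Let $1\to\dots\to n$ be an induced path with $n=\ell(\mathcal G)$. We may assume $n\ge10$. Agents on the path have actions $\{1,\dots,n-1\}$, and all others have one action that covers nothing. Set
$$\lambda=\frac1{1600n^3},\qquad\delta=\frac\lambda{128},\qquad\xi=\frac\delta{8n^2},$$
$$r(a)=6+2\cdot\mathbf 1[a^1=a^n]+\sum_{i<n}\mathbf 1[a^i=i]+\delta\,\mathbf 1[a^1=1].$$

This is a coverage game. Spread weight 8 uniformly over $\omega\in\{0,1\}^{n-1}$. Let the pair $(1,b)$ cover $\{\omega_b=0\}$ and the pair $(n,b)$ cover $\{\omega_b=1\}$. Let each pair $(i,i)$ also cover a private point of weight 1, or $1+\delta$ if $i=1$.

The optimum is $n+7+\delta$, and any two rewards differ by at most $2n$. The action $(1,\dots,1)$ earns $9+\delta$, which is at most $9/n$ times the optimum. It remains to show that this action attracts an open set.

**The region.** Let $x(b)=\pi^1(b)$ and $u=1-x(1)$. For $i\ge2$, let $u_{i,b}=1-\pi^i(b|b)$ be the probability that agent $i$ miscopies $b$. Put $O=(1-u)/u$ and $O_i=(1-u_{i,1})/u_{i,1}$. Consider the conditions:

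- (R1) $u\le1/16$, and $x(b)\le32x(b')$ for all $b,b'\ne1$;
- (R2) $u_{i,b}\le\xi$ for all $i\ge2$ and all $b$;
- (R3) $O\le\lambda O_i$ for all $i\ge2$.

They hold strictly if $u=1/32$ is spread evenly and all $u_{i,b}$ are small enough. So the region has nonempty interior.

**Values in the region.** Suppose agents $1,\dots,i-1$ play $b$ and agents $i,\dots,n$ play $b'$. Apart from the term $\delta\mathbf 1[b=1]$, the reward is 9 if $b'=b$, and $6+\mathbf 1[b<i]+\mathbf 1[b'\ge i]$ otherwise. So when nobody else miscopies, copying beats each alternative by between 1 and 3.

By (R3), $u_{i,1}\le1/O_i\le2\lambda u$. Splitting according to the first miscopy, the probability that anyone miscopies is at most
$$\sum_bx(b)\sum_{i\ge2}u_{i,b}\le n(2\lambda u+\xi u)\le3n\lambda u.$$
By (R1) and (R2), for every $b$, agents $1,\dots,i-1$ all play $b$ with probability at least $x(b)(1-n\xi)\ge u/(64n)$.

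Hence, given $a^{i-1}=b$, an earlier miscopy has probability at most $192n^2\lambda$. Conditioning also on $a^i$ does not change this, and a later miscopy has probability at most $n\xi$. So each $q$-value of agent $i\ge2$ is within $2n(192n^2\lambda+n\xi)\le1/4$ of its value without miscopies. Copying therefore beats each alternative by an amount in $[1/2,4]$.

For agent 1, each $q$-value is within $2n^2\xi=\delta/4$ of $9+\delta\mathbf 1[b=1]$. Action 1 therefore beats each alternative by an amount in $[\delta/2,4\delta]$.

**Invariance and convergence.** Apply Lemma A.3 with $g=\delta/2$ to agent 1 and with $g=1/2$ to every other context. This preserves (R1) and (R2), and shows that $O$ rises by an amount in $[\eta\delta/4,\,16\eta\delta]$. The context $a^{i-1}=1$ has weight at least $\eta/2$, so $O_i$ rises by at least $\eta/8$. Since $16\delta=\lambda/8$, (R3) is preserved too.

Thus $O\to\infty$ and every $O_i\to\infty$, so the joint policy converges to $(1,\dots,1)$. ∎

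### A.6 Proof of Theorem 6.1

**Number of steps.** Note that $\zeta\le1/(4KM)$. Along a unit direction, the second derivative of $\mathbb E\,r_\tau$ is $\mathbb E[r_\tau(D_1^2+D_2)]$. Here $D_1,D_2$ are the first two derivatives of the log-likelihood of the first $N(\tau+1)$ local actions.

The term $D_1$ is a sum of martingale differences with conditional variances at most 1, and $-D_2$ is the sum of those variances. Since $r_\tau\in[0,1]$, the second derivative has absolute value at most $N(\tau+1)$. Summing with weights $\gamma^\tau$ shows that $V$ is $NH^2$-smooth. The barrier is $\zeta K$-smooth, so $L$ is $\beta$-smooth.

Each step therefore raises $L$ by at least $\|\nabla L\|_2^2/(2\beta)$. Since $L\le H$ and $L(0)\ge-|\mathcal S|\log K$, the bound on the number of steps follows.

**Equilibrium.** Suppose $\|\nabla L\|_2\le\zeta^h/2$. Fix $s$ and $i$, and use the notation of Appendix A.3 for the current policy. Put $\lambda_l=\zeta^{h_{i_l}}$, so that $\lambda_{l+1}\le\zeta\lambda_l$. For a context $c=(x_l,b_{<l})$, let
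$$\sigma_l=\prod_{j<l}\pi^{i_j}(b_j|x_j,b_{<j}),\qquad\omega=d^\pi_\mu(s)\rho(x_l)\sigma_l\le H\sigma_l.$$
The partial derivative of $L$ at $(c,b)$ equals $\omega\pi(b|c)A(c,b)+\lambda_l(1-|\mathcal A^{i_l}|\pi(b|c))$, and it is at most $\lambda_l/2$. Hence
$$\pi(b|c)\,\big(K\lambda_l-\omega A(c,b)\big)\ge\lambda_l/2. \tag{7}$$

Since $|A|\le H$, (7) gives
$$\sigma_{l+1}\ge\frac{\lambda_l\sigma_l}{2(K\lambda_l+H^2\sigma_l)}\ge\min\Big\{\frac{\sigma_l}{4K},\frac{\lambda_l}{4H^2}\Big\}.$$
Using $\sigma_1=1$ and $4K\zeta\le1$, induction yields $\sigma_l\ge\lambda_l/(4H^2\zeta)$. Inequality (7) also gives $\omega A(c,b)\le K\lambda_l$. Combining the two,
$$\rho(x_l)A(c,b)\le4KH^2\zeta/d_{\min}=\epsilon/M.$$

For any rules $\psi_l(x_l)$, identity (4) telescopes to
$$\mathbb E_\rho Q_\pi(x,\psi)-V_\pi(s)=\sum_l\sum_{x_l}\rho(x_l)\,A\big((x_l,\psi_{<l}),\psi_l\big)\le\epsilon,$$
because the sum has at most $M$ terms. This is (5) with error $\epsilon$, and the sampling argument of Step 3 in Appendix A.3 completes the proof. ∎
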